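# Learning to Bid in Non-Stationary Piecewise-Linear Auctions: A Classification of Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Fan, Yao, Zhang and Zhou showed that the minimax dynamic regret in $T$ first-price auctions is $\tilde\Theta(\sqrt{TV})$ when the highest competing bid has total variation $V$. We study the same question for every mechanism with a piecewise-linear, possibly discontinuous, payoff. We prove a gap theorem: the minimax regret is either linear in $T$ or $O(\sqrt{TV})$. The first-price auction is therefore as hard as a learnable mechanism can be. For deterministic policies the possible rates are exactly $0$, $V$ and $V(T/V)^{1/n}$ for $n=1,2,\dots$, and the rate of a given mechanism can be computed. The same list applies to randomized policies when payoffs are quasi-concave or bids are discrete. In general, randomized policies realize every rational exponent in $(0,1/2)$, so the gap is the only one. Finally, for a broad class of learnable mechanisms, a bidder who sees only her own outcome and does not know $V$ can attain $\tilde O(\sqrt{T(1+V)})$. This gives the rates of the standard position and multi-unit auctions.

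## 1. Introduction

Advertising is sold through first-price and position auctions, and government debt and electricity through pay-as-bid and uniform-price auctions. These markets repeat, and their competition drifts. A bidder would like to earn nearly as much as if she saw the competing bids before each round. Her shortfall is called dynamic regret.

Hu et al. (2025) studied this shortfall in the single-item first-price auction, with arbitrary private values and a highest competing bid of total variation at most $V$. They proved that the minimax rate is $\tilde\Theta(\sqrt{TV})$, and contrasted it with the rate $\Theta(V)$ for convex Lipschitz problems. They left open the cases of binary feedback, winning-bid feedback, and rewards with several discontinuities.

Their separation suggests that the rules of an auction determine how costly drift is to its participants. This leads to the following questions.

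*Which dynamic regret rates can an auction have? Where does the first-price auction stand among them? How much is lost when the competing bids are hidden?*

### 1.1 Our Contributions

We consider all mechanisms in which the bidder's payoff is a piecewise-linear function of her bid, her value and the competing bids. We assume no continuity or monotonicity, and all three arguments may be vectors.

- **A gap theorem.** Each mechanism has a constant $\omega_0\ge0$ such that its minimax regret is $\omega_0T+O(\sqrt{TV})$. No rate lies strictly between the first-price rate and linear regret.
- **The rates below the gap.** For deterministic policies we give the complete list of rates. It contains infinitely many between the two compared by Hu et al., starting with $T^{1/3}V^{2/3}$. For randomized policies the exponents are dense in $[0,1/2]$.
- **Partial feedback.** Under a convexity condition on the feedback and continuity of the benchmark, every deterministically learnable mechanism admits regret $\tilde O(\sqrt{T(1+V)})$ without knowledge of $V$. This covers binary and winning-bid feedback, and auctions with several discontinuities.
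- **Standard formats.** Table 1 lists the resulting rates. Disclosing the competing bids can save a polynomial factor in the generalized second-price auction, but at most logarithmic factors in the first-price auction.

**Table 1.** Minimax dynamic regret for $4\le V\le T$. Own-outcome feedback reveals only the bidder's allocation and payment.

| Format | Full information | Own outcome |
|---|---|---|
| Second price | $0$ | $0$ |
| Generalized second price; uniform price at the first rejected bid (at least two slots or units) | $\Theta(V)$ | $\tilde\Theta(\sqrt{TV})$ |
| First price; generalized first price; pay-as-bid; uniform price at the last accepted bid | $\Theta(\sqrt{TV})$ | $\tilde\Theta(\sqrt{TV})$ |
| Two simultaneous first-price auctions with a cap on the sum of bids | $\Theta(T)$ | $\Theta(T)$ |

### 1.2 Key Challenges

In a first-price auction, a bidder protects herself against a small change by raising her bid slightly. A general mechanism has no such safe direction, and protection may require randomization. Mixed bids form an infinite-dimensional set, so quantifier elimination does not apply to them. Duality is also unavailable, since piecewise-constant games need not have a value (Sion and Wolfe 1957). We instead rescale the local geometry of the mechanism. This turns a mixed bid that withstands arbitrarily small changes into one that withstands changes of size $\delta$, at cost $O(\delta)$.

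Under partial feedback, a bid may pay exactly what was expected while a better opportunity goes unnoticed. We search for such opportunities with two nested cutting-plane procedures, and use random audits to decide when to restart.

### 1.3 Paper Organization

Section 2 reviews related work and Section 3 sets up the model. Section 4 proves the upper bounds. Section 5 proves the lower bounds and derives the classification. Section 6 treats the standard formats, and Section 7 concludes.

### 1.4 Notations

Norms and distances are in $\ell_\infty$, and $\mathbb 1(\cdot)$ is the indicator function. A set is *semilinear* if it is a finite Boolean combination of halfspaces. A function is *piecewise linear* if its domain splits into finitely many semilinear sets on each of which it is affine. Equivalently, its graph is semilinear.

The constant $C$ may change between occurrences. It depends only on the mechanism and its feedback rule, as do the constants in $O,\Omega,\Theta$. A tilde hides powers of $\log T$, and $T\ge2$ is known.

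## 2. Related Work

**Learning to bid.** Han et al. (2020, 2025) obtain near-optimal static regret in first-price auctions, and Brânzei et al. (2023) treat uniform-price auctions. Dütting et al. (2023) maximize a fixed one-sided Lipschitz function with any number of discontinuities. Our benchmark and variation measure come from Hu et al. (2025). Edelman et al. (2007) describe the instability of the generalized first-price auction and its replacement by the generalized second-price auction. Table 1 separates the two formats by their dynamic regret.

**Learning in non-stationary environments.** Variation budgets and restarts go back to Besbes et al. (2015); see also Jadbabaie et al. (2015). Balcan et al. (2019) study shifting regret when discontinuities are dispersed, which we do not assume.

The closest results on partial feedback concern posted prices. Paes Leme et al. (2021) obtain the square-root rate under unknown but non-increasing bounds on the per-round change. Our audits develop their idea of random checking rounds. Feng and Rezaeimoghadam (2026) obtain $O((\sqrt{TV}+1)\log T)$ for a known budget $V$, which is sharper than our general bound in that case. They also treat linear contextual pricing, which is bilinear and lies outside our class.

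**Classification theorems and tools.** Finite partial-monitoring games have four static regret rates (Bartók et al. 2014, Lattimore and Szepesvári 2019). Those rates reflect observability, whereas ours arise under full information, from discontinuities.

Our local games are related to payoff security (Reny 1999) and to minimax regret over a neighborhood (Bergemann and Schlag 2011). Their penalized form resembles the decision-estimation coefficient of Foster et al. (2021). Working over an ordered field of functions follows Jeroslow (1973) and Bewley and Kohlberg (1976). Liu et al. (2021) use the volume of an inflated convex set as a potential, as we do.

## 3. Problem Formulation and Main Results

### 3.1 Problem Formulation

A *mechanism* consists of nonempty bounded semilinear sets $X$ of values, $B$ of bids and $M\subseteq[0,1]^d$ of states, together with a piecewise-linear reward $r(b;v,m)$. The state summarizes the competing bids. For example, the first-price auction has $X=B=M=[0,1]$ and $r=(v-b)\mathbb 1(b\ge m)$. Define the benchmark and the loss by
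$$r^*(v,m)=\sup_{b\in B}r(b;v,m),\qquad \ell(b;v,m)=r^*(v,m)-r(b;v,m).$$
We scale rewards so that $\ell\le1$. A *mixed bid* $p$ is a Borel distribution on $B$, and $\ell(p;v,m)$ is its expected loss.

An adversary who knows the policy fixes $m_0$ and $(v_t,m_t)_{t=1}^T$ in advance, subject to
$$\sum_{t=1}^T\|m_t-m_{t-1}\|\le V.$$
The values are unrestricted. In round $t$ the bidder sees $v_t$, submits $b_t$, and then sees $m_t$. Section 4.3 weakens this feedback. She is also told $m_0$, which changes the full-information regret by at most one.

The dynamic regret is $\mathbb E\sum_t\ell(b_t;v_t,m_t)$. We write $\mathcal R(T,V)$ for its minimax value over randomized policies, and $\mathcal R^{\rm det}(T,V)$ for its minimax value over deterministic policies.

### 3.2 The One-Step Framework

In the two games below, the bidder knows the previous state $m$ and the adversary moves it to $m'\in M$. The move is bounded in the first game and priced in the second:
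$$\omega(\delta)=\sup_{v,m}\inf_p\sup_{\|m'-m\|\le\delta}\ell(p;v,m'),$$
$$\Phi(\lambda)=\sup_{v,m}\inf_p\sup_{m'}\big\{\ell(p;v,m')-\lambda\|m'-m\|\big\}.$$
The function $\omega$ is nondecreasing. The function $\Phi:[0,\infty)\to[0,1]$ is nonincreasing and $1$-Lipschitz. Put
$$\omega_0=\lim_{\delta\downarrow0}\omega(\delta),\qquad \Psi(T,V)=\inf_{\lambda\ge0}\{T\Phi(\lambda)+\lambda V\}.$$
The superscript "det" restricts $p$ to point masses.

We use four standard facts.

- **(F1) Fourier–Motzkin elimination.** A set defined from semilinear sets by Boolean operations and quantifiers is semilinear. The elimination uses only arithmetic operations and sign tests on the coefficients. In particular, $r^*$ and $\ell$ are piecewise linear. Also, a system $Ax\le h$ is solvable exactly when $h$ satisfies finitely many linear inequalities determined by $A$.
- **(F2) Hoffman (1952).** For each matrix $A$ there is a constant $H$ such that every $x$ lies within $H\|(Ax-h)^+\|$ of $\{y:Ay\le h\}$, for every $h$ making this set nonempty.
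- **(F3) Grünbaum (1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **(F4) Rado (1946).** Every Borel distribution on $\mathbb R^n$ has a centerpoint: each closed halfspace containing this point has mass at least $1/(n+1)$.

### 3.3 Main Results

**Theorem (informal).** *For piecewise-linear mechanisms:*

- *$\mathcal R(T,V)=\omega_0T+O(\sqrt{TV})$ (Theorem 1).*
- *If $\omega_0^{\rm det}=0$ and the benchmark is continuous, convex feedback suffices for regret $\tilde O(\sqrt{T(1+V)})$ (Theorem 2).*
- *$\mathcal R^{\rm det}$ is $0$, $\Theta(V)$ or $\Theta(V(T/V)^{1/n})$ for an integer $n\ge1$ (Theorem 3).*
- *Every such rate occurs, and randomized policies also realize every rational exponent in $(0,1/2)$ (Theorems 4 and 5).*

## 4. Dynamic Regret Upper Bounds

### 4.1 The Gap Theorem

**Lemma 1 (Rescaling).** *For every mechanism and every $\delta>0$, we have $\omega(\delta)\le\omega_0+C\delta$ and $\omega^{\rm det}(\delta)\le\omega_0^{\rm det}+C\delta$.*

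*Proof.* Since $\omega\le1$, we may assume that $\delta$ is below a constant depending on the mechanism. Write $z=(v,m)$ and $Z=X\times M$.

Choose affine functions $f_1,\dots,f_n$ of $(b,z)$ whose signs determine whether $(b,z)\in B\times Z$ and, if so, determine an index $j$ with $\ell(b;z)=f_j(b,z)$. Let $\Gamma$ strictly exceed all their Lipschitz constants.

*Step 1: types of bids.* For $\sigma\in\{-1,0,1\}^n$ and $w\in[-\Gamma,\Gamma]^n$, define the polyhedron
$$Q_{\sigma,w}(z,\delta)=\big\{b:\ f_i(b,z)=\delta w_i\text{ if }\sigma_i=0,\quad \sigma_if_i(b,z)\ge\Gamma\delta\text{ if }\sigma_i\ne0\big\}.$$
The coefficients of $b$ depend only on $\sigma$. By (F1), the polyhedron is nonempty exactly when finitely many inequalities
$$g(z)+\delta h(w)\ge0\tag{1}$$
hold. Here $g$ and $h$ are affine, and the list of pairs $(g,h)$ depends only on $\sigma$.

Let $\mathcal G$ consist of all these functions $g$, together with finitely many affine functions whose signs determine membership in $Z$. Let $\Gamma'$ bound every $|h|$ on $[-\Gamma,\Gamma]^n$ and the Lipschitz constant of every $g\in\mathcal G$.

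*Step 2: a center for the rescaling.* Fix $z\in Z$. We claim that there is a point $z_0$, not necessarily in $Z$, with $\|z-z_0\|\le C\delta$ and such that every $g\in\mathcal G$ satisfies
$$g(z_0)=0\quad\text{or}\quad|g(z_0)|>\Gamma'(\|z-z_0\|+\delta).\tag{2}$$

Start with $z_0=z$. If some $g$ violates (2), consider $g$ together with the members of $\mathcal G$ that vanish at $z_0$. All of them are $O(\delta)$ at $z_0$. For a subfamily with no common zero, the maximum absolute value is bounded away from zero. Hence for small $\delta$ our functions have a common zero, and by (F2) they have one within $O(\delta)$ of $z_0$.

Move $z_0$ to that zero. The set of vanishing functions grows strictly, so the process ends after at most $|\mathcal G|$ moves. None of the constants depends on $z$. This proves the claim.

For $\eta\in(0,1]$ let $z_\eta=z_0+\eta(z-z_0)$. For $g\in\mathcal G$ and $|a|\le\Gamma'$,
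$$g(z_\eta)+\eta\delta a=g(z_0)+\eta\big[g(z)-g(z_0)+\delta a\big].$$
By (2), the sign of this quantity does not depend on $\eta$. This has two consequences.

- (i) By (1), $Q_{\sigma,w}(z_\eta,\eta\delta)$ is nonempty exactly when $Q_{\sigma,w}(z,\delta)$ is.
- (ii) For $\|u\|\le1$, we have $z_\eta+\eta\delta u\in Z$ exactly when $z+\delta u\in Z$. In particular, $z_\eta\in Z$.

*Step 3: transporting a bid.* Fix $\eta$ and $b'\in B$. If $|f_i(b',z_\eta)|<\Gamma\eta\delta$, set $\sigma_i=0$ and $w_i=f_i(b',z_\eta)/(\eta\delta)$. Otherwise let $\sigma_i$ be the sign of $f_i(b',z_\eta)$ and set $w_i=0$. Then $b'\in Q_{\sigma,w}(z_\eta,\eta\delta)$, so $Q_{\sigma,w}(z,\delta)$ is nonempty by (i).

Let $b$ be the Euclidean projection of $b'$ onto $Q_{\sigma,w}(z,\delta)$. Since $\|z-z_\eta\|\le C\delta$, the point $b'$ violates the constraints of this polyhedron by $O(\delta)$. Thus $\|b-b'\|\le C\delta$ by (F2). The map $b'\mapsto b$ is semialgebraic, hence Borel.

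For every $\|u\|\le1$, each $f_i$ has the same sign at $(b,z+\delta u)$ as at $(b',z_\eta+\eta\delta u)$. Indeed, if $\sigma_i=0$, the second value is $\eta$ times the first. If $\sigma_i\ne0$, both have sign $\sigma_i$ by the choice of $\Gamma$. Taking $u=0$ shows that $b\in B$.

Whenever $z+\delta u\in Z$, the loss at both points is therefore given by the same $f_j$. The points are $O(\delta)$ apart, so
$$\ell(b;z+\delta u)\le\ell(b';z_\eta+\eta\delta u)+C\delta,\tag{3}$$
with $C$ independent of $z$, $\eta$ and $b'$.

*Step 4: transporting a mixed bid.* At $z_\eta$, choose a mixed bid that loses at most $\omega(\eta\delta)+\eta$ against all state changes of size at most $\eta\delta$. By (ii) and (3), its image under $b'\mapsto b$ loses at most $\omega(\eta\delta)+\eta+C\delta$ at $z$, against all state changes of size at most $\delta$. Let $\eta\downarrow0$ and take the supremum over $z$. Point masses map to point masses, so the deterministic statement follows too. ∎

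**Theorem 1 (Gap theorem).** *For every mechanism, every $T$ and every $V>0$,*
$$\omega_0T\le\mathcal R(T,V)\le\omega_0T+C\sqrt{TV}.$$
*A policy that does not know $V$ attains the upper bound with an additional $O(1)$. The same statements hold for deterministic policies with $\omega_0^{\rm det}$.*

*Proof.* The lower bound is Proposition 2(a) below. Given a radius $\delta_t$, Lemma 1 provides a mixed bid at $(v_t,m_{t-1})$ that loses at most $\omega_0+C\delta_t$ unless $\|m_t-m_{t-1}\|>\delta_t$. Call that event an exit. With $\delta_t=\sqrt{V/T}$ there are at most $\sqrt{TV}$ exits, each costing at most one. This proves the upper bound.

When $V$ is unknown, use $\delta_t=(N_{t-1}+1)/T$, where $N_t$ counts the exits up to round $t$. The $j$th exit uses more than $j/T$ of the budget, so $N_T\le\sqrt{2TV}$. The regret is at most $\omega_0T+C(N_T+1)+N_T$. ∎

In particular, if the regret is $o(T)$ for some sequence of positive budgets, however small, then it is $O(\sqrt{TV})$ for all budgets.

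### 4.2 A Minimax-Optimal Parameter-Free Policy

The next bound captures the faster rates. It holds for any loss in $[0,1]$ that is Borel in the bid.

**Proposition 1.** *We have $\mathcal R(T,V)\le\Psi(T,V)$. A policy that does not know $V$ has regret at most $2\Psi(T,V+1)+1$. The deterministic analogues also hold.*

*Proof.* Let $W_t=\sum_{s\le t}\|m_s-m_{s-1}\|$. Given $\lambda_t$ and $\epsilon>0$, play a mixed bid that is $\epsilon/T$-optimal in the priced game at $(v_t,m_{t-1})$. The regret is at most
$$\sum_t\Phi(\lambda_t)+\sum_t\lambda_t(W_t-W_{t-1})+\epsilon.$$
A constant $\lambda_t$ gives the first claim.

For the second, take $\epsilon=1$ and let $\lambda_t$ attain $\Psi(T,W_{t-1}+1)$. The first sum is then at most $\Psi(T,V+1)$. The function $\Psi(T,\cdot)$ is concave, and $\lambda_t$ is a supergradient at $W_{t-1}+1\ge W_t$. Hence
$$\lambda_t(W_t-W_{t-1})\le\Psi(T,W_t)-\Psi(T,W_{t-1}),$$
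and the second sum is at most $\Psi(T,V)$. ∎

### 4.3 Dynamic Regret under Partial Feedback

The bidder now sees only a signal $\phi(b_t,m_t)$, where $\phi$ is a vector-valued piecewise-linear function. Equivalently, she learns the *fiber*
$$F_t=\{m\in M:\phi(b_t,m)=\phi(b_t,m_t)\}.$$
We call the feedback *convex* if, for every bid $b$, each fiber is convex and $r(b;v,\cdot)$ is constant on it for every $v$. In the first-price auction, binary and winning-bid feedback are both convex.

**Theorem 2.** *Suppose that $M$ is a convex polytope, $r^*(v,\cdot)$ is continuous for every $v$, and $\omega_0^{\rm det}=0$. Under any convex feedback, Algorithm 2 has regret*
$$O\big(\sqrt{T(1+V)}\,\log^{3/2}T\big)$$
*without knowing $V$.*

By Theorem 1, the condition $\omega_0^{\rm det}=0$ says only that deterministic policies can achieve sublinear regret under full information. The algorithm has three ingredients.

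**Secure bids.** Each $r^*(v,\cdot)$ is continuous and piecewise affine on a convex set, with gradients from one finite set. These functions are therefore $\Lambda$-Lipschitz for a common $\Lambda$. By Lemma 1, there are a constant $C_0\ge4\Lambda$ and bids $\beta(v,c,\delta)$, for $v\in X$, $c\in M$ and $\delta>0$, such that
$$r(\beta(v,c,\delta);v,m)\ge r^*(v,c)-C_0\delta\qquad\text{for all }m\in M\text{ with }\|m-c\|\le4\delta.\tag{4}$$

**Overlooked states.** For an estimate $c$ of the state, let
$$U(c,\delta)=\{x\in M:\ r^*(v,x)>r^*(v,c)+2C_0\delta\text{ for some }v\in X\}.$$
We call such a $v$ a witness for $x$. By (F1), the condition is semilinear in $(x,c,\delta)$. Hence $U(c,\delta)$ is a union of convex sets $U_1(c,\delta),\dots,U_J(c,\delta)$, where $J$ is a constant.

**Centers.** Fix $\delta\ge1/T$. For a nonempty convex $S\subseteq M$, put $S^\delta=S+[-\delta,\delta]^d$. Let $\operatorname{cen}(S)$ be a point of $S$ within $\delta$ of the centroid of $S^\delta$. Say that a fiber *excludes* a point if it contains no state within $4\delta$ of that point.

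Suppose that $F$ excludes $\operatorname{cen}(S)$, and that $S_1\subseteq\{x\in S:\operatorname{dist}(x,F)\le\delta\}$ is convex. Then $S_1^\delta$ misses the centroid of $S^\delta$, since otherwise $\operatorname{dist}(\operatorname{cen}(S),F)\le3\delta$. By (F3),
$$\operatorname{vol}(S_1^\delta)\le(1-1/e)\operatorname{vol}(S^\delta).\tag{5}$$
For nonempty sets these volumes lie between $(2\delta)^d$ and $(1+2\delta)^d$. A decreasing sequence of convex sets therefore undergoes $O(\log T)$ such cuts.

> **Algorithm 1 (Nested cuts).** All choices follow fixed deterministic rules. Initialize $\delta=1/T$, $P=M$ and $c=\operatorname{cen}(P)$. In each round:
>
> 1. If some $P\cap U_j(c,\delta)$ is nonempty, *probe*: let $x$ be its center, let $v$ be a witness for $x$, and bid $\beta(v,x,\delta)$. Otherwise bid $\beta(v_t,c,\delta)$.
> 2. Observe $F_t$ and set $P\leftarrow\{x\in P:\operatorname{dist}(x,F_t)\le\delta\}$.
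> 3. If $P$ is empty, set $\delta\leftarrow2\delta$, $P\leftarrow M$ and $c\leftarrow\operatorname{cen}(P)$. Otherwise, if $F_t$ excludes $c$, set $c\leftarrow\operatorname{cen}(P)$.
>
> A round is *regular* if it is not a probe and Step 3 makes no update.

**Lemma 2.** *Any run of Algorithm 1 has at most $L=O(\log^3T)$ irregular rounds. A regular round $t$ has loss at most $C(D_t+1/T)$, where $D_t$ is the diameter of the set of states in the run up to round $t$.*

*Proof.* If $\delta\ge D_t$, then $m_t$ is within $\delta$ of every fiber seen so far, and Step 2 leaves $P$ nonempty. Hence
$$\delta\le\max\{1/T,\,2D_t\}\le2,\tag{6}$$
and $\delta$ takes $O(\log T)$ values. For each value, (5) shows that $c$ is recomputed $O(\log T)$ times.

The fiber of a probe excludes $x$ or $c$. Suppose that it excludes neither. The reward at the witness $v$ is constant on the fiber. Evaluated near $x$, it is at least $r^*(v,x)-C_0\delta>r^*(v,c)+C_0\delta$, by (4). Evaluated near $c$, it is at most $r^*(v,c)+4\Lambda\delta$. This contradicts $C_0\ge4\Lambda$.

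So each probe either triggers an update in Step 3 or cuts one of the sets $P\cap U_j(c,\delta)$ as in (5). There are therefore $O(J\log T)$ probes between consecutive updates. This proves the first claim.

Now let $t$ be regular. After Step 2, $P$ is nonempty and disjoint from $U(c,\delta)$. It is the intersection of the sets
$$P_s=\{x\in M:\operatorname{dist}(x,F_s)\le\delta\}$$
over the rounds $s\le t$ played with the current radius, and $m_s\in P_s$.

By (F1), each $P_s$ is a Boolean combination of halfspaces whose normals come from one fixed finite set. It is also compact and convex. Thus it is a polytope whose affine hull is an intersection of the bounding hyperplanes, and each of its facets is cut out by one of them. Consequently $P_s=\{x:Ax\le h_s\}$ for a fixed matrix $A$, and $P=\{x:Ax\le\min_sh_s\}$, with the minimum taken coordinatewise.

The state $m_t$ violates these constraints by at most $CD_t$. By (F2), some $x\in P$ has $\|x-m_t\|\le CD_t$. Since $x\notin U(c,\delta)$,
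$$r^*(v_t,m_t)\le r^*(v_t,c)+2C_0\delta+C\Lambda D_t.$$
Since $F_t$ does not exclude $c$, (4) shows that the reward received is at least $r^*(v_t,c)-C_0\delta$. Subtract and apply (6). ∎

It remains to decide when to restart. We estimate the loss of randomly chosen rounds and use the self-confident tuning of Auer et al. (2002).

> **Algorithm 2 (Audited restarts).** Set $G=0$ and start a run of Algorithm 1. After each regular round $t\le T-L-1$ of the current run, perform an *audit* with probability $\rho_t=\min\{1,\sqrt{(1+G)/(LT)}\}$:
>
> 1. Spend the next $L+1$ rounds on a fresh copy of Algorithm 1, giving it the value $v_t$ in every round.
> 2. Let $\hat r_t$ be the largest of the rewards $r(b_s;v_t,m_s)$ in these rounds. The signals determine these rewards.
> 3. Let $e_t$ be $\hat r_t-r(b_t;v_t,m_t)$, clipped to $[0,1]$. Set $G\leftarrow G+e_t$ and start a new run.

*Proof of Theorem 2.* Call a round *eligible* if an audit coin is tossed after it. Algorithm 1 is deterministic and the sequence is fixed in advance. So for each eligible $t$, the value $e_t$ that an audit would return is determined before the toss.

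Write $\ell_t$ for the loss in round $t$, and $w_t$ for the variation of $m_t,\dots,m_{t+L+1}$. An audit contains at least one regular round. Lemma 2 and the Lipschitz property of $r^*$ give $|\hat r_t-r^*(v_t,m_t)|\le C(w_t+1/T)$, and therefore
$$|e_t-\ell_t|\le C(w_t+1/T).\tag{7}$$

An audited round thus has $e_t\le C(D_t+w_t+1/T)$. A run and the audit that ends it occupy an interval of rounds, and these intervals are disjoint. Hence $G\le\bar G:=C(1+V)$ always.

The expected number of audits is therefore at most $\sqrt{T(1+\bar G)/L}$. With $N$ audits, at most $(2L+1)(N+1)$ rounds are ineligible. These rounds contribute $O(L+\sqrt{LT(1+V)})$ to the regret.

For eligible rounds, let $G_t$ be the value of $G$ before the toss. Since $e_t\le1$,
$$\mathbb E\sum_{t\text{ eligible}}e_t=\mathbb E\sum_{t\text{ audited}}\frac{e_t}{\rho_t}\le\mathbb E\sum_{t\text{ audited}}e_t\left(1+\sqrt{\frac{LT}{1+G_t}}\right)\le\bar G+2\sqrt{LT\bar G}.$$
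By (7) and $\sum_tw_t\le(L+1)V$, replacing $e_t$ by $\ell_t$ adds $O(L(1+V))$.

The total is $O(\sqrt{LT(1+V)}+L(1+V))$. The regret is also at most $T$, and $\min\{T,L(1+V)\}\le\sqrt{LT(1+V)}$. ∎

## 5. Dynamic Regret Lower Bounds

### 5.1 Matching Lower Bounds

Call two states $m,m'$ a *confounding pair* if there are $v$ and $\epsilon>0$ with the following property. Every bid with $\ell(b;v,m)<\epsilon$ has $\ell(b;v,m')\ge\epsilon$ and $\phi(b,m)=\phi(b,m')$. Such a pair also gives $\Phi(0)\ge\epsilon/2$.

**Proposition 2.** *The following hold for any loss in $[0,1]$ that is Borel in the bid.*

*(a) $\mathcal R(T,V)\ge\omega_0T$ for every $V>0$.*

*(b) $\mathcal R(T,V)\ge\Psi(T,V)/5$ for $V\ge4$.*

*(c) If a confounding pair exists, the minimax regret under the feedback $\phi$ is $\Omega(\sqrt{TV})$ for $4\le V\le T$.*

*The deterministic analogues of (a) and (b) also hold.*

*Proof.* The law $p_t$ of $b_t$ is determined by the policy, the earlier part of the sequence and $v_t$. The adversary can therefore choose $m_t$ in response to $p_t$ while still fixing the whole sequence in advance.

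(a) Let $\delta=V/(2T)$ and $\epsilon>0$. Choose $(v,m)$ at which the inner value in $\omega(\delta)$ exceeds $\omega_0-\epsilon$, and set $m_0=m$ and $v_t=v$. In each round choose $m_t$ within $\delta$ of $m$ with $\ell(p_t;v,m_t)>\omega_0-\epsilon$. The variation is at most $2\delta T=V$. Let $\epsilon\downarrow0$.

(b) By continuity there is $\lambda\ge0$ with $T\Phi(\lambda)=\lambda V/4=:\theta$. Then $\Psi(T,V)\le5\theta$. Choose $(v,m)$ at which the inner value in $\Phi(\lambda)$ exceeds $\Phi(\lambda)-\epsilon$, and set $m_0=m$ and $v_t=v$. As long as $\sum_{s<t}\|m_s-m\|\le V/4$, choose $m_t$ with
$$\ell(p_t;v,m_t)\ge\Phi(\lambda)-\epsilon+\lambda\|m_t-m\|.$$
Afterwards keep the state fixed. The variation is at most $2(V/4+1)\le V$. Either the rule is used in all $T$ rounds, or the distances sum to more than $V/4$. In both cases the regret is at least $\theta-\epsilon T$.

(c) Set $m_0=m$ and $v_t=v$, and use blocks of length $H=\lceil\sqrt{T/V}\rceil$. Given the earlier blocks, consider holding the state at $m$ throughout the next one. If the policy would then use a bid of loss at least $\epsilon$ with probability at least $1/2$, do so. The block contributes at least $\epsilon/2$.

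Otherwise hold the state at $m'$. With probability at least $1/2$, the policy makes the same bids and sees the same signals as at $m$, and each bid loses at least $\epsilon$. The block contributes at least $\epsilon H/2$.

Freeze the state after $\lfloor V/2\rfloor$ blocks of the second kind, so that the variation is at most $V$. The regret is at least $\frac\epsilon2\min\{\lfloor T/H\rfloor,H\lfloor V/2\rfloor\}=\Omega(\sqrt{TV})$. ∎

For $V\ge4$ we have $\Psi(T,V+1)\le\frac54\Psi(T,V)$. The parameter-free policy of Proposition 1 thus has regret at most $13\,\mathcal R(T,V)+1$ in every mechanism.

The two propositions also convert the decay of $\Phi$ into a rate. For $4\le V\le T$ and $\kappa\ge0$,
$$
\begin{aligned}
\Phi(0)=0&\ \Longrightarrow\ \mathcal R=0,\\
\Phi(0)>0\text{ and }\Phi(\lambda)=0\text{ for large }\lambda&\ \Longrightarrow\ \mathcal R=\Theta(V),\\
\Phi(\lambda)=\Theta(\lambda^{-\kappa})\text{ as }\lambda\to\infty&\ \Longrightarrow\ \mathcal R=\Theta\big(V(T/V)^{1/(\kappa+1)}\big).
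\end{aligned}\tag{8}
$$
The second line uses $T\Phi(\lambda)+\lambda V\ge V(\Phi(\lambda)+\lambda)\ge V\Phi(0)$. For the third, the two terms of $\Psi$ balance at $\lambda=(T/V)^{1/(\kappa+1)}$, and upper and lower bounds on $\Phi$ transfer separately. The deterministic analogue of (8) also holds.

### 5.2 The Classification

Call a mechanism *quasi-concave* if $B$ is a finite union of convex semilinear sets, on each of which $r(\cdot\,;v,m)$ is quasi-concave for all $v,m$. This includes the first-price auction and every mechanism with finitely many bids.

**Theorem 3 (Classification).** *For every mechanism, exactly one of the following holds uniformly over $4\le V\le T$:*
$$\mathcal R^{\rm det}=0,\qquad \mathcal R^{\rm det}=\Theta(V),\qquad \mathcal R^{\rm det}=\Theta\big(V(T/V)^{1/n}\big)\ \text{ for an integer }n\ge1.$$
*If the mechanism has rational coefficients, a finite procedure determines the case and $n$. If the mechanism is quasi-concave, then $\mathcal R=\Theta(\mathcal R^{\rm det})$.*

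*Proof.* The inequality $\Phi^{\rm det}(\lambda)\le y$ is equivalent to
$$\forall\epsilon>0\ \ \forall(v,m)\in X\times M\ \ \exists b\in B\ \ \forall m'\in M:\quad \ell(b;v,m')\le y+\epsilon+\lambda\|m'-m\|.$$
This formula is built from inequalities that are affine in $(y,\epsilon,v,m,b,m')$, with coefficients polynomial in $\lambda$.

Eliminate the quantifiers by (F1), treating $\lambda$ as a parameter. Every coefficient that arises is a rational function of $\lambda$, and so has constant sign for large $\lambda$. Only finitely many sign tests occur. Hence, for all large $\lambda$, the formula is equivalent to one fixed Boolean combination of comparisons between $y$ and distinct rational functions $q_1(\lambda),\dots,q_N(\lambda)$.

Its truth value changes at $y=\Phi^{\rm det}(\lambda)$, so this number is one of the $q_i(\lambda)$. The $q_i$ do not cross for large $\lambda$, and $\Phi^{\rm det}$ is continuous. Thus $\Phi^{\rm det}$ eventually equals a single rational function.

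That function is bounded and nonnegative. It is therefore zero, or asymptotic to $c\lambda^{-k}$ with $c>0$ and an integer $k\ge0$. Now (8) gives the classification, with $n=k+1$. For rational data all these steps are effective, and (F1) also decides whether $\Phi^{\rm det}(0)=0$.

For the last assertion, put $\epsilon_0=1$ and $\epsilon_j=\epsilon_{j-1}/(2j+2)$. We claim that every distribution on $\mathbb R^j$ has a point lying in all convex Borel sets of mass greater than $1-\epsilon_j$.

The claim is trivial for $j=0$. If some hyperplane has mass at least $1/(2j+2)$, apply induction to the conditional distribution on it. Otherwise take the centerpoint from (F4). Every open halfspace with this point on its boundary has mass at least $1/(2j+2)\ge\epsilon_j$, and a convex set missing the point misses such a halfspace. This proves the claim.

Let $B\subseteq\mathbb R^j$ have $J$ convex pieces, and let $p$ be a mixed bid. Apply the claim to $p$ conditioned on a piece $B'$ of mass at least $1/J$. The resulting point $b$ lies in $B'$. For any $v,m$, the set $\{b'\in B':\ell(b';v,m)<\ell(b;v,m)\}$ is convex and misses $b$. Its conditional mass is thus at most $1-\epsilon_j$, and
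$$\ell(p;v,m)\ge\frac{\epsilon_j}{J}\,\ell(b;v,m).$$
Replacing each $p_t$ by its point $b$ gives $\mathcal R\le\mathcal R^{\rm det}\le(J/\epsilon_j)\mathcal R$. ∎

### 5.3 Mechanisms Attaining the Rates

The rates $0$, $V$, $\sqrt{TV}$ and $T$ appear in Table 1. The others arise when the bidder can trade the size of a possible loss against the state change needed to trigger it.

**Theorem 4.** *Let $4\le V\le T$.*

*(a) For each integer $n\ge2$, some quasi-concave mechanism has both $\mathcal R$ and $\mathcal R^{\rm det}$ of order $V(T/V)^{1/n}$.*

*(b) For each rational $\alpha\in(0,1/2)$, some mechanism has $\mathcal R=\Theta(V(T/V)^\alpha)$.*

*Proof.* In both constructions we specify a piecewise-linear loss whose minimum over bids is zero, and put $r=-\ell$. Throughout, $\lambda\ge1$.

(a) Let $k=n-1$. A value is $(s_1,\dots,s_k)\in[0,1]^k$, and we set $s_0=1$. A state is $m\in[0,1]$, and a bid is $(i,x)\in\{0,\dots,k\}\times[0,1]$. The loss is $s_k$ if $i=0$, and $s_{i-1}\mathbb 1(|x-m|>s_i)$ otherwise. This mechanism is quasi-concave.

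If $s_{i-1}\le\lambda s_i$ for some $i$, the bid $(i,m)$ holds the adversary to zero in the priced game. Otherwise $s_k<\lambda^{-k}$, and the bidder takes $i=0$. Hence $\Phi^{\rm det}(\lambda)\le\lambda^{-k}$.

Conversely, take $m=0$ and $s_i=(6\lambda)^{-i}$. A bid with $i=0$ loses $s_k$. A bid with $i\ge1$ is penalized in at least one of the states $0$ and $3s_i$. The adversary then gains at least $s_{i-1}-3\lambda s_i=s_{i-1}/2\ge s_k$. So $\Phi^{\rm det}(\lambda)\ge(6\lambda)^{-k}$. Apply (8) and Theorem 3.

(b) Write $\alpha=q/(2q+a)$ with positive integers $q,a$. A value is $(s_0,\dots,s_q)$ with $1\ge s_0\ge\dots\ge s_q>0$. A state is $(\mu,\nu)\in[0,1]\times[0,1]^a$, and a bid is $(i,x,y)\in\{-1,\dots,q\}\times[0,1]\times[0,1]^a$. The loss is
$$
\ell=\begin{cases}
s_0,&i=-1,\\
s_0\,\mathbb 1(|x-\mu|>s_q),&i=0,\\
\mathbb 1(|x-\mu|>s_0)\,\mathbb 1(\|y-\nu\|\le s_i),&i\ge1\text{ and }\|y\|\le s_{i-1},\\
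1,&\text{otherwise.}
\end{cases}
$$

*Upper bound.* If $s_0\le\lambda s_q$, take $i=0$ and $x=\mu$, which holds the adversary to zero. Otherwise some $i\ge1$ has $s_i/s_{i-1}<\lambda^{-1/q}$. Bid $(i,\mu,y)$ with $y$ uniform on $[0,s_{i-1}]^a$. The expected loss is at most $2^a\lambda^{-a/q}$, and it is zero unless the state moves by more than $s_0$.

This holds the adversary to zero unless $s_0<2^a\lambda^{-1-a/q}$, in which case the bidder takes $i=-1$. Thus $\Phi(\lambda)\le2^a\lambda^{-1-a/q}$.

*Lower bound.* Put $\tau=1/(q+2)$, define $\gamma$ by $3\lambda\gamma^q=\tau/4$, and take $s_i=\gamma^{q+a+i}$ and the state $0$. Any mixed bid gives some index $i$ probability at least $\tau$. The adversary responds as follows. Random responses are allowed, since a supremum is at least an average.

- If $i=-1$, stay at $0$. The gain is at least $\tau s_0$.
- If $i=0$, draw $\mu'$ uniformly from $\{0,3s_q\}$. The gain is at least $\tau s_0/2-3\lambda s_q=\tau s_0/4$.
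- If $i\ge1$, draw $\mu'$ from $\{0,3s_0\}$ and $\nu'$ from $[0,s_{i-1}]^a$, uniformly and independently. The gain is at least $\tau\gamma^a/2-3\lambda s_0=\tau\gamma^a/4\ge\tau s_0/4$.

Hence $\Phi(\lambda)=\Theta(\lambda^{-1-a/q})$, and (8) gives the exponent $q/(2q+a)$. ∎

## 6. Standard Auction Formats

**Theorem 5.** *The minimax rates over randomized policies are those in Table 1. The first-price rate is also $\tilde\Theta(\sqrt{TV})$ under winning-bid feedback.*

*Proof.* All coordinates lie in $[0,1]$, and ties favor the bidder. We omit the normalization of $\ell$, which affects only constants. In the second-price auction, bidding $v$ has zero loss.

*First price.* We first recover the lower bound of Hu et al. in our model. Take $v=1$, $m=0$ and $\delta=1/(8\lambda)$, with $\lambda\ge1$. If $p(b\ge\delta)\ge1/2$, the adversary stays at $0$ and gains at least $\delta/2$. Otherwise it moves to $\delta$ and gains at least $(1-\delta)/2-1/8\ge\delta/2$. Hence $\Phi(\lambda)\ge1/(16\lambda)$ and $\mathcal R=\Omega(\sqrt{TV})$. The upper bounds, including that for winning-bid feedback, follow from the case $K=1$ below.

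*Position auctions.* There are $K$ slots with click rates $1\ge\alpha_1>\dots>\alpha_K>0$, and the state is $m_1\ge\dots\ge m_K$. A bid $b$ receives the first slot $j$ with $b\ge m_j$, if there is one. The reward is $\alpha_j(v-b)$ under generalized first price and $\alpha_j(v-m_j)$ under generalized second price.

Let $j$ maximize $\alpha_j(v-m_j)$. No bid earns more than $\alpha_j(v-m_j)^+$. For $\delta\ge0$, the bid $\min\{v,m_j+\delta\}$ earns at least $\alpha_j(v-m_j)^+-\delta$ at every state within $\delta$ of $m$. So in both formats $r^*=\max_j\alpha_j(v-m_j)^+$ is continuous and $\omega_0^{\rm det}=0$.

Own-outcome fibers are defined by linear equalities and inequalities, so the feedback is convex. Theorems 1 and 2 apply. On states with equal coordinates, generalized first price is a scaled first-price auction, which gives its lower bound.

For generalized second price with $K\ge2$, we find a bid with loss $O(\Delta)$ at every $m'$, where $\Delta=\|m'-m\|$. If $r^*(v,m)=0$, bid $v$, which loses at most $\Delta$.

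Otherwise let $s=v-m_j>0$ and $\gamma=\max_i\alpha_{i+1}/\alpha_i<1$. If $j>1$, optimality of $j$ gives $v-m_{j-1}\le\gamma s$, that is, $m_{j-1}\ge m_j+(1-\gamma)s$. Bid $m_j+(1-\gamma)s/2\le v$. If $\Delta<(1-\gamma)s/2$, the bidder receives slot $j$ and loses at most $2\Delta$. Otherwise she loses at most $r^*(v,m')\le s+\Delta=O(\Delta)$. Thus $\Phi$ vanishes for large $\lambda$.

Finally, let $v=1$ and $x=1-\alpha_2/(2\alpha_1)$. At $(x,\dots,x)$, bids below $x$ lose $\alpha_2/2$. All other bids have the same outcome there as at $(x,0,\dots,0)$, where they lose $\alpha_2/2$. This is a confounding pair. By (8) and Proposition 2(c), the two rates are $\Theta(V)$ and $\tilde\Theta(\sqrt{TV})$.

*Multi-unit auctions.* There are $K$ units, marginal values $v_1\ge\dots\ge v_K$, and bids $b_1\ge\dots\ge b_K$. The state $m_1\le\dots\le m_K$ lists the $K$ highest competing bids. The bidder wins $j=\#\{i:b_i\ge m_i\}$ units. With $b_{K+1}=0$ and $m_{K+1}=1$, her payment for $j\ge1$ is:

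- $b_1+\dots+b_j$ under pay-as-bid;
- $j\min\{b_j,m_{j+1}\}$ at the last accepted bid;
- $j\max\{b_{j+1},m_j\}$ at the first rejected bid.

Each payment lies between $jm_j$ and the sum of her winning bids. Bidding $\min\{1,m_j+\delta\}$ on $j$ units and zero on the rest earns at least $v_1+\dots+v_j-j(m_j+\delta)$ at every state within $\delta$ of $m$. Hence
$$r^*=\max_{0\le j\le K}\{v_1+\dots+v_j-jm_j\}$$
is continuous and $\omega_0^{\rm det}=0$.

A fiber is cut out by the linear conditions for winning $j$ units and an interval condition on one coordinate, so it is convex. Theorems 1 and 2 apply. With $v=(1,0,\dots,0)$ and $m=(x,1,\dots,1)$, the first two formats have the first-price benchmark and pay at most the first-price reward of $b_1$. This gives their lower bounds.

At the first rejected bid, bidding one on $j$ units and zero on the rest earns at least $v_1+\dots+v_j-jm'_j$ at every $m'$. For the $j$ that is optimal at $m$, the loss is at most $2K\|m'-m\|$. So $\Phi$ vanishes for large $\lambda$.

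For $K\ge2$, take $v=(1,1,0,\dots,0)$, $m=(0.6,0.6,1,\dots,1)$ and $m'=(0,0.6,1,\dots,1)$. Bids with $b_2<0.6$ lose at least $0.4$ at $m$. All other bids have the same outcome in both states and lose at least $0.2$ at $m'$. This confounding pair gives both rates.

*Capped bids.* Let $r=\sum_{i=1}^2(v_i-b_i)\mathbb 1(b_i\ge m_i)$, with $b_1+b_2\le1$. For $v=(1,1)$, the two states $(\frac12\pm\delta,\frac12\mp\delta)$ both have $r^*=1$. Every bid misses an item in at least one of them, and loses at least $\frac12-\delta$ there. Hence $\omega_0>0$ and the regret is linear. ∎

**Remark 1 (The gap needs piecewise linearity).** Take $r=(v-b)\mathbb 1(b^2\ge m)$. The bid $\min\{v,\sqrt{m+1/\lambda}\}$ gives $\Phi(\lambda)\le\sqrt{2/\lambda}$. The first-price argument, with bid threshold $\sqrt\delta$, gives $\Phi(\lambda)=\Omega(\lambda^{-1/2})$. By (8), the regret is $\Theta(T^{2/3}V^{1/3})$, which lies inside the gap.

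**Remark 2 (Theorem 2 needs convex fibers).** Let $B=[0,1]^k$, $m=(x,h)\in[0,1]^{k+1}$ and $r=(h-\|b-x\|)^+$, and reveal only the reward. All other hypotheses hold. For an integer $V\le T$, redraw $x$ uniformly every $H=\lceil T/V\rceil$ rounds, and choose $h$ so that $H(2h)^k=1/2$. In each block the bidder earns nothing with probability at least $1/2$. Her regret is $\Omega(T(V/T)^{1/k})$, which exceeds $\sqrt{TV}$ by a power of $T/V$ when $k\ge3$.

## 7. Conclusion

The $\sqrt{TV}$ rate of the first-price auction is the largest sublinear dynamic regret that a piecewise-linear mechanism can have. Below it lies a discrete list of rates for deterministic policies and a dense set for randomized ones. In the standard formats, own-outcome feedback suffices to reach $\sqrt{TV}$ up to logarithmic factors.

Several questions remain. Our constants depend on the number and geometry of the pieces, and we do not claim polynomial running time in the dimension. For randomized policies in general mechanisms, we have not determined whether irrational exponents or logarithmic factors can occur below the gap. Finally, the mechanisms in Theorem 4 were built for the purpose, and we do not know a format in practical use with rate $T^{1/3}V^{2/3}$.
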